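\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{\bf Minimax estimation of the seasonal intensity of a semi-L\'evy driven COGARCH process with Gaussian jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the seasonal jump intensity of a semi-L\'evy driven COGARCH($p,q$) process can be estimated from $m$ equally spaced returns per period over $n$ periods. The driving process is compound Poisson without drift, and its jumps are centred Gaussian with a common variance. The intensity is $s$-H\"older and bounded away from zero. The volatility kernel is non-negative and has a simple dominant exponential rate. Without volatility feedback, the $L^2$ risk is at least of order $m^{-s}$, however large $n$ is. With feedback, we construct an estimator whose risk is at most of order
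$$n^{-s/(2s+1)}+\Big(\frac{\log 2m}{m\log n}\Big)^{s},$$
uniformly over compact sets of unknown volatility parameters. This rate is minimax for all $n$ and $m$ if the kernel is positive on $[0,\infty)$. If the kernel is positive on $(0,\infty)$, it is minimax for each fixed $m$, and is then $(\log n)^{-s}$. The lower bounds hold for the process started at rest and, under a first moment condition, for its periodically stationary version. A step intensity with a bounded number of unknown seasons can be estimated at a polynomial rate.\\

\textit{AMS 2020 Subject Classification}: 62G05, 62C20, 62M10, 60G51, 91B70.\\

\textit{Keywords}: continuous-time GARCH process; semi-L\'evy process; seasonal intensity; minimax rate; iterated integrals.
\end{abstract}

\section{Introduction}
In the ARCH and GARCH models \cite{engle,boll}, past squared returns feed back into the volatility. Kl\"uppelberg et al.\ \cite{klm} carried this mechanism to continuous time, and Brockwell et al.\ \cite{bcl} extended their model to higher orders. In the resulting COGARCH($p,q$) process, a jump of size $x$ in the log price adds $k(t)x^2$ to the volatility $t$ time units later, where $k$ is the kernel of a continuous-time ARMA process.

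Mohammadi et al.\ \cite{mrr0,mrr} let the jump rate and the jump distribution of the driving process vary periodically. For this semi-L\'evy driven COGARCH (SLD-COGARCH) process they gave conditions for periodic stationarity, and in \cite{mrr} they compared simulations with 15-minute returns of the Dow Jones index. The seasons and their jump rates are specified in advance in that comparison. To fit the model, one has to estimate them from the returns.

Estimation of L\'evy driven COGARCH processes has been studied through moments and pseudo-likelihoods \cite{hklz,mms,imr}. In those works the parameter is finite dimensional and there are no seasons. Intraday patterns are usually estimated from the returns observed at each time of day \cite{ab,chp}, so their resolution is that of the sampling grid. For a semi-L\'evy process this limit cannot be passed, because an increment does not record where in its interval a jump occurred. In a COGARCH process, however, the time of a jump affects the later returns.

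In this paper, we determine how much this information is worth. We consider Gaussian jumps of a common variance, no drift, a positive $s$-H\"older intensity $\lambda$, and a non-negative kernel with a simple dominant exponential rate. From $m$ returns per period over $n$ periods, we estimate $\lambda$ in $L^2$ at the rate
\begin{align}\label{rate}
r_{n,m}=n^{-s/(2s+1)}+\Big(\frac{\log 2m}{m\log n}\Big)^{s}.
\end{align}
The estimator does not need the volatility parameters, and the bound requires no stationarity, mixing or moment condition. The first term in (\ref{rate}) is the rate under continuous observation. The second says that feedback multiplies the effective sampling frequency by $\log n/\log 2m$. For the process started at rest, and for a stationary version under a first moment condition, we prove a matching lower bound when $k>0$ on $[0,\infty)$. When $k>0$ only on $(0,\infty)$, the bounds match up to a factor $(\log 2m)^s$. We know of no published convergence rate for this problem.

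Logarithmic rates are familiar from deconvolution \cite{fan} and from Gaussian scale mixtures \cite{esz,bs}, where Fourier and Mellin transforms are the standard tools. Those problems are linear, with a known error law. Here a return is the sum of an unknown number of interacting jumps, and the volatility is seen only through other returns whose law also depends on $\lambda$. Our upper bound removes both effects by analytic continuation and extrapolation, and then applies the idea of Kotlarski's lemma \cite{kot}. For the lower bounds, the interaction of the jumps leads us to match time-ordered iterated integrals of two intensities, in addition to their moments. Distinct paths with equal iterated integrals up to a given level are known in the theory of signatures \cite{lx}. We construct smooth graphs with this property and with the separation that the rate requires. A second construction uses a complex shift of time, as in exponentially accurate averaging \cite{nei}.

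Section 2 describes the model. The estimator and its risk are treated in Section 3, and the lower bounds in Section 4. Section 5 gives examples and the limits of the results. The proofs are collected in Section 6.

\section{Semi-L\'evy driven COGARCH process}
We recall the process in subsection 2.1 and set up the estimation problem in subsection 2.2. The period is known and is taken as the unit of time.

\subsection{The process}
\begin{definition}\textnormal{\textbf{(SLD-COGARCH($p,q$) with Gaussian jumps)}}\\
Let $\Upsilon_1<\Upsilon_2<\cdots$ be the arrival times of a Poisson process with a $1$-periodic intensity $\lambda$. Let $Z_1,Z_2,\dots$ be independent $N(0,1)$ variables, independent of these times, and $S_t=\sum_{\Upsilon_i\le t}Z_i$. The log price $G$, the volatility $V$ and the state $\mathbf Y$ satisfy
$$dG_t=\sqrt{V_t}\,dS_t,\qquad V_t=\alpha_0+\mathbf a'\mathbf Y_{t-},\qquad d\mathbf Y_t=B\mathbf Y_{t-}\,dt+\mathbf e\,V_t\,d[S,S]_t .$$
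Here $\alpha_0>0$, $\mathbf a=(\alpha_1,\dots,\alpha_p,0,\dots,0)'$ and $\mathbf e=(0,\dots,0,1)'$ lie in $\mathbb R^q$, and $B$ is the companion matrix with last row $(-\beta_q,\dots,-\beta_1)$.
\end{definition}
An unknown common variance of the $Z_i$ can be absorbed in $\alpha_0$ and $\mathbf a$. The process is \emph{started at rest} if $\mathbf Y_0=0$. With the kernel $k(t)=\mathbf a'e^{Bt}\mathbf e$, the jumps $X_i$ of $G$ then satisfy
\begin{align}\label{volt}
V_t=\alpha_0+\sum_{\Upsilon_i<t}k(t-\Upsilon_i)X_i^2,\qquad X_i=\sqrt{V_{\Upsilon_i}}\,Z_i .
\end{align}
The \emph{periodically stationary version} is the limit, when it is finite, of the processes started at rest at time $-T$ as $T\to\infty$. It satisfies (\ref{volt}) with arrivals on the whole line. For $k\ge0$ it exists, for example, if $\sup\lambda\cdot\int_0^\infty k<1$. See also \cite[Theorem 3.2]{mrr}.

\subsection{Parameters and observations}
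\begin{definition}\textnormal{\textbf{(Admissible parameters)}}\\
The parameter $\vartheta=(\alpha_0,\mathbf a,B)$ is admissible if $k\ge0$ on $[0,\infty)$, the matrix $B$ has a simple real eigenvalue $\eta<0$, all its other eigenvalues have smaller real parts, and $\kappa:=\lim_{t\to\infty}e^{-\eta t}k(t)>0$.
\end{definition}
We fix a compact set $\Theta$ of admissible parameters and put $g(t)=e^{-\eta t}k(t)$. On $\Theta$, the numbers $\alpha_0$, $|\eta|$ and $\kappa$ are bounded away from $0$ and $\infty$, and
\begin{align}\label{gap}
|g(t)-\kappa|\le Ce^{-ct},\qquad t\ge0 .
\end{align}

Fix $0<\lo<\hi$, $s>0$, $C_0>0$ and $d\in\mathbb N$. All intensities take values in $[\lo,\hi]$. The class $\mathcal H_s$ consists of those whose derivatives of orders $1,\dots,\lceil s\rceil-1$ on $(0,1]$ are bounded by $C_0$, and whose derivative of order $\lceil s\rceil-1$ is H\"older there with exponent $s-\lceil s\rceil+1$ and constant $C_0$. The class $\mathcal S_d$ consists of the step functions with at most $d$ steps on $(0,1]$. Step intensities are the ones used in \cite{mrr}.

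The data are the returns $G_{j/m}-G_{(j-1)/m}$, $1\le j\le nm$, where $n\ge2$ and $m\ge1$. The intervals $((j-1)/m,j/m]$ are called \emph{cells}, and $\Lambda_I=\int_I\lambda$. Almost surely, a return is zero exactly when its interval contains no jump. If $k$ were identically zero, the law of the data would depend on $\lambda$ only through the $\Lambda_I$. Adding a bump of mean zero to each cell would then show that the risk over $\mathcal H_s$ is at least $cm^{-s}$.

We write $\|\cdot\|_2$ for the norm of $L^2(0,1)$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\Theta,\lo,\hi,s,C_0,d$, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Estimation of the seasonal intensity}
After a very large return and a long run of zero returns, the volatility is close to a multiple of $e^{\eta t}$. The following definition describes the jumps that come next, up to this multiple.

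\begin{definition}\textnormal{\textbf{(Blocks)}}\\
For times $t_1<\dots<t_N$ and independent $N(0,1)$ variables $Z_i$, put
$$v_i=1+\sum_{j<i}g(t_i-t_j)\xi_j^2,\quad \xi_i=\sqrt{v_i}\,Z_i,\quad J=1+\kappa\sum_i\xi_i^2,\quad \rho(E)=\sum_{t_i\in E}e^{\eta t_i/2}\xi_i .$$
In a period block, the times are the arrivals in $(0,1]$, conditioned on there being at least one. With $\rho=\rho((0,1])$, set
$$H(\sigma)=\mathbb E(\rho^2/J)^{\sigma},\qquad Q(\sigma)=\mathbb E|\rho|^{-2\sigma}.$$
For a cell $I\subset(0,1]$, the times of an $I$-block are the arrivals in $I$, $I+1$ and $I+2$, conditioned on there being at least one in each. With $\rho_l=\rho(I+l)$ and real $\theta_1,\theta_2$, set
$$\psi=|\rho_1/\rho_0|^{2\ii\theta_1}|\rho_2/\rho_0|^{2\ii\theta_2},\qquad U_I(\sigma)=\mathbb E[\psi J^{-\sigma}].$$
\end{definition}
Let $D=\lfloor c_1\log n\rfloor$, where $c_1$ is fixed in Lemma \ref{conc}. For $\theta=(\theta_0,\theta_1,\theta_2)\in\mathbb R^3$, define
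\begin{align}\label{Phi}
\Phi_\emptyset(\theta)=e^{-2\ii\theta_0\eta D}H(\ii\theta_0)Q(\ii\theta_0),\qquad \Phi_I(\theta)=\Phi_\emptyset(\theta)\,U_I(\ii\theta_0).
\end{align}

These functions can be estimated. Fix integers $A$ and $b\ge2$ such that, throughout $\Theta$, $A\ge1+3|\eta|$ and $g\ge\kappa/2$ on $[b-1,\infty)$. The estimator is computed in the following steps.
\begin{enumerate}
\item Divide the sample into consecutive \emph{episodes} $(T-bAD-1,\,T+3D+1]$ with integer $T$. In each one, let $R$ and $R'$ be the returns over the periods $(T+D,T+D+1]$ and $(T+3D,T+3D+1]$.
\item An episode has \emph{type} $\emptyset$ if $|G_T-G_{T-1}|\ge e^{AD}$, $RR'\neq0$, and all cell returns in $(T,T+3D+1]$ outside these two periods are zero. It has \emph{type} $I$ if the same holds, except that the returns $R_l$ over the cells $T+2D+l+I$, $l=0,1,2$, are non-zero.
\item Let $\hat\Phi_\emptyset(\theta)$ be the average of $|R/R'|^{2\ii\theta_0}$ over the first $\lceil\sqrt n\,\rceil$ episodes of type $\emptyset$. Let $\hat\Phi_I(\theta)$ be the average of
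$$|R/R'|^{2\ii\theta_0}|R_1/R_0|^{2\ii\theta_1}|R_2/R_0|^{2\ii\theta_2}$$
over the first $\lceil\sqrt n\,\rceil$ episodes of type $I$. Here $\theta$ runs through the grid $\mathcal G=n^{-1}\mathbb Z^3\cap[-\log n,\log n]^3$.
\item Let $\hat\Lambda_I=-\log\max\{\hat p_I,e^{-\hi}\}$, where $\hat p_I$ is the proportion of zero returns among the cells $I,I+1,\dots,I+n-1$. Round all statistics to multiples of $1/n$, so that they take finitely many values.
\item Choose a parameter in $\Theta$ and an intensity $\hat\lambda$ in the given class whose values $\Phi_\emptyset(\theta)$, $\Phi_I(\theta)$ and $\Lambda_I$ are all within $\varepsilon=n^{-c_2}$ of these statistics. If there is no such pair, or there are too few episodes, put $\hat\lambda\equiv\lo$.
\end{enumerate}

The first lemma shows that the true model is a candidate in step 5.
\begin{lemma}\label{conc}
There are $c_1,c_2>0$ such that the following holds for large $n$, $m\le n^{1/30}$, every $\vartheta\in\Theta$ and every intensity, for either version of the process. With probability at least $1-1/n$, all the statistics above are defined and lie within $\varepsilon$ of the true values.
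\end{lemma}
Proof: Appendix, P1.

The next lemma shows that two candidates have nearly the same first $c\log n$ exponential moments on each cell, up to a translation.
\begin{lemma}\label{stab}
There is $c_3>0$ such that the following holds for large $n$ and all $m$. Suppose that the values $\Phi_\emptyset(\theta)$, $\Phi_I(\theta)$ $(\theta\in\mathcal G)$ and $\Lambda_I$ of two models $(\vartheta,\lambda)$ and $(\tilde\vartheta,\tilde\lambda)$ differ by at most $2\varepsilon$. Then there is $h$ with $|h|\le(1-c)/m$ such that
\begin{align}\label{mom}
\Big|\int_Ie^{j\eta t}\lambda(t)\,dt-\int_{I+h}e^{j\eta t}\tilde\lambda(t-h)\,dt\Big|\le n^{-c_3}
\end{align}
for all integers $0\le j\le c_3\log n$.
\end{lemma}
Proof: Appendix, P2.

The translation is determined by the known ends of the cell. This gives the upper bound.
\begin{theorem}\label{upper}
Let the process be started at rest, or be the periodically stationary version whenever that exists.
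\begin{itemize}
\item[(a)] For all $n\ge2$ and $m\ge1$ there is an estimator with $\mathbb E\|\hat\lambda-\lambda\|_2\le Cr_{n,m}$ for all $\vartheta\in\Theta$ and $\lambda\in\mathcal H_s$.
\item[(b)] For all $n\ge2$ and $m\ge1$ there is an estimator with $\mathbb E\|\hat\lambda-\lambda\|_2\le Cn^{-c}$ for all $\vartheta\in\Theta$ and $\lambda\in\mathcal S_d$.
\end{itemize}
\end{theorem}
Proof: Appendix, P3.

\section{Optimality of the rate}
In this section $\vartheta$ is known and admissible, and $k>0$ on $(0,\infty)$. We first show that the law of the data depends analytically on the jump times.

Consider the process on $(0,n]$ started at rest, with an intensity that need not be periodic. Given all arrival times $t_i$, the vector $(X_i)$ has the density
\begin{align}\label{dens}
\prod_i(2\pi V_i)^{-1/2}e^{-x_i^2/(2V_i)},\qquad V_i=\alpha_0+\sum_{j<i}k(t_i-t_j)x_j^2 .
\end{align}
An event $E$ determined by the data is a set of vectors $(x_i)$ that depends on the times only through the number of arrivals in each cell. Fix one of the $nm$ cells, $I$, and let $\mathbf t$ be the vector of the $N$ arrival times in it. Let $\Psi_N(\mathbf t)$ be the integral of (\ref{dens}) over $E$, averaged over the arrivals outside $I$. Then
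\begin{align}\label{expand}
P(E)=e^{-\Lambda_I}\sum_{N\ge0}\ \int_{t_1<\dots<t_N,\ t_i\in I}\Psi_N(\mathbf t)\prod_{i=1}^N\lambda(t_i)\,d\mathbf t .
\end{align}
Since $k$ is entire, we may insert a complex $\mathbf t$ in (\ref{dens}), keeping the numbering of the jumps.

\begin{lemma}\label{complex}
There is $\varepsilon_0>0$ with the following property. Let $\mathbf t^\circ\in I^N$ be non-decreasing and $\mathbf t\in\mathbb C^N$. Suppose that, wherever the arrivals outside $I$ are, replacing $\mathbf t^\circ$ by $\mathbf t$ changes each coefficient $k(t_i-t_j)$ in (\ref{dens}) by at most $\varepsilon_0$ times its value. Then the integral defining $\Psi_N(\mathbf t)$, taken with absolute values, is at most $C2^N$.
\end{lemma}
Proof: Appendix, P4.

The next lemma gives two intensities that no polynomial of low degree can distinguish in (\ref{expand}).
\begin{lemma}\label{cheb}
Let $r,L,K$ be positive integers with $K>(2r+1)L$. Define $\Omega$ on $[-1,1]$ by $\Omega(-\cos\varphi)=K^{-1}\sin^{2r}\varphi\,\sin K\varphi$, $0\le\varphi\le\pi$. Then for $N\le L$, every polynomial $P$ of total degree at most $L$ and every constant $\lambda_*$, the integral
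$$\int_{-1<x_1<\dots<x_N<1}P(x_1,\dots,x_N)\prod_{i=1}^N\big(\lambda_*+\delta\,\Omega'(x_i)\big)\,dx$$
is an even function of $\delta$.
\end{lemma}
Proof: Appendix, P5.

\begin{theorem}\label{lower}
Let $\vartheta$ be admissible with $k>0$ on $(0,\infty)$. Suppose that the process is started at rest, or that $\hi\int_0^\infty k<1$ and it is the periodically stationary version. Put $\mathcal R_{n,m}=\inf_{\hat\lambda}\sup_{\lambda\in\mathcal H_s}\mathbb E\|\hat\lambda-\lambda\|_2$, where the estimators may depend on $\vartheta$. Then, for all $n\ge2$ and $m\ge1$:
\begin{itemize}
\item[(a)] $\mathcal R_{n,m}\ge c\,\big(n^{-s/(2s+1)}+(m\log n)^{-s}\big)$;
\item[(b)] if also $k(0)>0$, then $\mathcal R_{n,m}\ge c\,r_{n,m}$.
\end{itemize}
\end{theorem}
Proof: Appendix, P6.

Since $k(0)=\alpha_q$, case (b) is the case $p=q$. Theorems \ref{upper} and \ref{lower} together give the minimax rate.
\begin{corollary}\label{main}
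Under the assumptions of Theorem \ref{lower}, if $k(0)>0$ then $\mathcal R_{n,m}\asymp r_{n,m}$, uniformly in $n$ and $m$. Whether or not $k(0)>0$, the risk $\mathcal R_{n,m}$ is of exact order $(\log n)^{-s}$ for each fixed $m$. These rates are also attained when $\vartheta$ is only known to lie in $\Theta$.
\end{corollary}

\section{Examples}
\begin{example}
The COGARCH(1,1) kernel $k(t)=\alpha_1e^{-\beta_1t}$ with $\alpha_1,\beta_1>0$ is positive on $[0,\infty)$. Under the starting conditions of Theorem \ref{lower}, its minimax rate is $r_{n,m}$ at every sampling frequency. Feedback therefore improves the order of the discretization error $m^{-s}$ exactly when $m=n^{o(1)}$.
\end{example}
\begin{example}
The COGARCH(1,3) model of \cite{mrr} has $(\beta_1,\beta_2,\beta_3)=(2.1,6,0.6)$ and $m=26$. Before time is rescaled, the eigenvalues are $\eta\approx-0.10$ and $\eta-\gamma\pm\ii\omega$, where $\gamma\approx0.89$ and $\omega\approx2.19$. Hence
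$$g(t)=\frac{\alpha_1}{\omega}\int_0^te^{-\gamma u}\sin\omega u\,du>0,\qquad t>0 .$$
For this kernel and the driving process of Definition 2.1, Corollary \ref{main} gives the rate $(\log n)^{-s}$ over $\mathcal H_s$. A step intensity with four unknown seasons is estimable at a polynomial rate.
\end{example}
The results have the following limits. For $k(0)=0$ and $m\to\infty$, a factor $(\log 2m)^s$ remains between the two bounds. The exponent in Theorem \ref{upper}(b) is not claimed to be optimal. A drift and season-dependent jump distributions, both allowed in \cite{mrr}, are not treated. Finally, the estimator uses rare episodes. It establishes the rate, and we make no claim about its accuracy at moderate sample sizes.

\section{Appendix}
We use two standard facts.

\emph{Gaussian comparison.} Suppose that two sequences are generated one term at a time from centred Gaussian laws, with variances $V_i$ and $V_i'$ when the earlier terms agree. The total variation distance between $N(0,v)$ and $N(0,v')$ is at most $C|v'/v-1|$. Successive maximal couplings therefore bound the distance between the laws of the sequences by
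\begin{align}\label{tv}
C\,\mathbb E\sum_i|V_i'/V_i-1| .
\end{align}

\emph{Two-constants theorem} \cite[Section 4.3]{ran}. Let $\Psi$ be analytic in the half disc $\{\re\sigma>0,\ |\sigma|<4K\}$, continuous on its closure and bounded by $M$. If $|\Psi|\le\delta M$ on the diameter, with $\delta\le1$, then
\begin{align}\label{two}
|\Psi(\sigma)|\le\delta^{1/3}M,\qquad 0\le\sigma\le2K .
\end{align}
Indeed, at these points the diameter has harmonic measure $1-\frac4\pi\arctan\frac{\sigma}{4K}>\frac13$.

\bigskip\noindent\textbf{P1: Proof of Lemma \ref{conc}}

\emph{Number of episodes.} Choose $z_0$ with $\alpha_0z_0^2\ge1$ and $k(t)z_0^2\ge e^2$ on $[b-1,b+1]$, throughout $\Theta$. Suppose that each of the periods ending at $T-jb$, $0\le j\le AD$, contains exactly one jump, and that this jump has $|Z|\ge z_0$. By (\ref{volt}), the first of these jumps has $|X|\ge1$, and each later one is at least $e$ times as large as the one before. Hence $|G_T-G_{T-1}|\ge e^{AD}$, whatever the past was.

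This event, together with the pattern of zeros required for a given type, has probability at least $e^{-CD}m^{-3}$. It depends only on the driving process inside the episode. For small $c_1$ the probability exceeds $n^{-1/5}$, and there are at least $cn/\log n$ episodes. By the Chernoff bound, each type occurs $\lceil\sqrt n\,\rceil$ times outside an event of probability $e^{-n^c}$.

\emph{Conditional mean.} Let $W=\sum_{\Upsilon_i\le T}e^{\eta(T-\Upsilon_i)}X_i^2$. Suppose that $|G_T-G_{T-1}|\ge e^{AD}$ and that $(T-1,T]$ contains at most $e^{AD}$ jumps. The Cauchy--Schwarz inequality then gives $W\ge e^{\eta+AD}$. The probability that any of the $n$ periods contains more jumps is at most $e^{-n^c}$.

Condition on the history up to $T$ and on the pattern of zeros of type $I$. The jumps in $(T,T+3D+1]$ form three groups, starting after $T+D$, $T+2D$ and $T+3D$. Their times are independent and distributed as in a period block, an $I$-block and a period block. The expected number of these jumps is at most $C$.

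Modify (\ref{volt}) by deleting $\alpha_0$ and by replacing $k(u)$ with $\kappa e^{\eta u}$ unless both jumps are in the same group. The lags concerned are at least $D-3$, and $\alpha_0\le Ce^{-D}We^{\eta(3D+1)}$. By (\ref{gap}), each variance changes by a factor $1+O(e^{-cD})$. By (\ref{tv}), the law of the jumps changes by $O(e^{-cD})$.

In the modified model the three groups are rescaled independent blocks, say $(\rho,J^*)$, $(\rho_0,\rho_1,\rho_2,J)$ and $\rho'$. With $y=\kappa We^{\eta D}$,
$$R=\sqrt y\,\rho,\qquad R_l=\sqrt{ye^{\eta D}J^*}\,\rho_l,\qquad R'=\sqrt{ye^{2\eta D}J^*J}\,\rho' .$$
So the statistic in step 3 has conditional mean $\Phi_I(\theta)+O(e^{-cD})$. For type $\emptyset$ the middle group is absent, and the mean is $\Phi_\emptyset(\theta)+O(e^{-cD})$.

\emph{Concentration.} Whether an episode enters an average is determined by the history up to $T$ and by whether the required pattern occurs. The statistics minus their conditional means are therefore bounded martingale differences, and at most $\lceil\sqrt n\,\rceil$ of them are selected, in a predictable way. By the Azuma--Hoeffding inequality, their average exceeds $n^{-1/8}$ in modulus with probability at most $4e^{-cn^{1/4}}$. Hoeffding's inequality gives the same bound for $\hat\Lambda_I-\Lambda_I$. There are polynomially many pairs of a type and a grid point. A union bound completes the proof for small $c_2$.

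\bigskip\noindent\textbf{P2: Proof of Lemma \ref{stab}}

A tilde marks the quantities of the second model. By induction, in any block,
\begin{align}\label{Jb}
J\le1+\|g\|_\infty\sum_i\xi_i^2\le\prod_i(1+\|g\|_\infty Z_i^2).
\end{align}
Hence $\mathbb EJ$, $\mathbb E\rho^2$ and $\mathbb E\rho_l^2$ are bounded. Conditioning on everything before the last jump that enters $\rho$ or $\rho_l$ shows that these variables have bounded densities. So $\log J$, $\log|\rho|$ and $\log|\rho_l|$ have bounded first absolute moments, and the functions (\ref{Phi}) have Lipschitz constants $O(\log n)$. The hypothesis thus holds on the whole cube $[-\log n,\log n]^3$, with $3\varepsilon$ in place of $2\varepsilon$. Since $|\tilde U_I|\le1$, on this cube
\begin{align}\label{axis}
\big|H(\ii\theta_0)\,Q(\ii\theta_0)\,(U_I-\tilde U_I)(\ii\theta_0)\big|\le6\varepsilon .
\end{align}
The factors $H$ and $Q$ may be small on the imaginary axis. We move to the real axis, where they can be bounded from below. Let $K$ be large with $4K\le\log n$, and let $\mathbb D=\{\re\sigma\ge0,\ |\sigma|\le4K\}$.

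\emph{Step 1: the factor $H$.} With $\ell=\lceil K/\log K\rceil$, we claim that
\begin{align}\label{Hb}
|H(\sigma)|\le e^{CK}\ell^{\re\sigma}\ \text{ on }\mathbb D,\qquad H(\sigma)\ge e^{-CK}\ell^{\sigma}\ \text{ on }[K,2K].
\end{align}
In a period block with $N$ jumps, $\rho^2/J\le N/\kappa$. For $j\ge1$ we have $P(N\ge j\ell)\le C(e\hi/\ell)^{j\ell}\le e^{-jK/2}$. Therefore
$$\mathbb E\max\{1,N/\ell\}^{4K}\le1+\sum_{j\ge1}\big((j+1)^4e^{-j/2}\big)^K\le e^{CK},$$
which gives the upper bound. The event that $N=\ell$ and all $Z_i\in[\ell^{-1/2},2\ell^{-1/2}]$ has probability at least $e^{-C\ell\log\ell}\ge e^{-CK}$. On it, $\rho\ge e^{\eta/2}\sqrt\ell$, and $J\le C$ by (\ref{Jb}). This gives the lower bound.

\emph{Step 2: the factor $Q$.} Let $\chi(u)=\mathbb E\cos u\rho$ and
$$F(\sigma)=\sigma\int_0^\infty u^{2\sigma-1}\chi(u)\,du=\frac12+\sigma\int_0^1u^{2\sigma-1}(\chi(u)-1)\,du+\sigma\int_1^\infty u^{2\sigma-1}\chi(u)\,du .$$
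We have $|\chi(u)-1|\le Cu^2$. Integrating out the last jump gives $|\chi(u)|\le\exp(-e^\eta u^2/2)$. So the last expression is analytic for $\re\sigma>-1$, and $|F(\sigma)|\le e^{CK}K^{\re\sigma}$ on $\mathbb D$. For $0<\re\sigma<1/2$, the Mellin transform of the cosine gives
\begin{align}\label{FQ}
F(\sigma)=\sigma\,\Gamma(2\sigma)\cos(\pi\sigma)\,Q(\sigma).
\end{align}
The exchange with the expectation is justified because $|\int_0^Tu^{2\sigma-1}\cos(u\rho)\,du|\le C_\sigma|\rho|^{-2\re\sigma}$ for all $T$, and this bound is integrable. By continuity, (\ref{FQ}) also holds for $\re\sigma=0$.

We now bound $\chi$ from below. With $\Lambda=\int_0^1\lambda$, the blocks with one jump contribute
$$\chi_1(u)=\frac1{e^\Lambda-1}\int_0^1\lambda(t)\exp(-u^2e^{\eta t}/2)\,dt\ge ce^{-u^2/2}.$$
For $N\ge2$, integrate out $Z_N$, take absolute values, and use $v_N\ge1+\sum_{j<N}g(t_N-t_j)Z_j^2$. Integrating the other jumps and summing over $N$ gives
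$$|\chi(u)-\chi_1(u)|\le\chi_1(u)\Big[\exp\Big(\hi\int_0^1\big(1+u^2e^\eta g(t)\big)^{-1/2}dt\Big)-1\Big].$$
The analytic function $g$ is positive almost everywhere. So the bracket decreases to $0$ as $u\to\infty$, uniformly on $\Theta$ by Dini's theorem. Thus $\chi(u)\ge ce^{-u^2/2}$ for $u\ge u_0$, and
\begin{align}\label{Fb}
F(\sigma)\ge c\,2^{\sigma}\Gamma(\sigma+1)-Cu_0^{2\sigma}\ge e^{-CK}K^\sigma,\qquad K\le\sigma\le2K .
\end{align}

\emph{Step 3: division.} The function $(K\ell)^{-\sigma}H(\sigma)F(\sigma)(U_I-\tilde U_I)(\sigma)$ is analytic inside $\mathbb D$, continuous on $\mathbb D$ and bounded by $e^{CK}$. By (\ref{axis}) and (\ref{FQ}), it is at most $\varepsilon e^{CK}$ in modulus on the diameter. From (\ref{two}), (\ref{Hb}) and (\ref{Fb}),
\begin{align}\label{Ub}
|U_I(\sigma)-\tilde U_I(\sigma)|\le\varepsilon^{1/3}e^{CK},\qquad K\le\sigma\le2K .
\end{align}

\emph{Step 4: extrapolation to one jump per cell.} Given the $N\ge3$ times of an $I$-block, the vector $\xi$ has density $\prod_i(2\pi v_i)^{-1/2}e^{-\xi_i^2/(2v_i)}$. Write $\xi=\varrho\,\omega$ with $\omega$ on the unit sphere of $\mathbb R^N$. Then $\psi$ does not depend on $\varrho$. For complex $\varrho$ in a fixed small disc, $|v_i-1|\le\|g\|_\infty|\varrho|^2\le1/2$. There the density is analytic in $\varrho$ and bounded uniformly in $N$. The areas of the unit spheres are also bounded, and the polar volume element carries the factor $\varrho^{N-1}$.

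Change the variable to $x=\sqrt{\log J}=\sqrt{\log(1+\kappa\varrho^2)}$, which is analytic and invertible near $0$. It follows that, for some constant $x_0>0$, the complex measure $\mathbb E[\psi;\sqrt{\log J}\in dx]$ has a density $x^2f(x)$ on $[0,x_0]$, where $f$ is analytic and bounded by $C$ on $|x|\le2x_0$.

Only $N=3$ contributes to $f(0)$. A uniform point of the sphere is the direction of a standard Gaussian vector, and $\mathbb E|Z|^{2\ii y}=2^{\ii y}\Gamma(\frac12+\ii y)/\sqrt\pi$. Hence
\begin{align}\label{f0}
f(0)=b_I\,\Gamma(\tfrac12+\ii\theta_1)\,\Gamma(\tfrac12+\ii\theta_2)\,\Gamma(\tfrac12-\ii\theta_1-\ii\theta_2)\,\mathcal E(\ii\theta_1,\ii\theta_2),
\end{align}
where $b_I$ is an absolute constant times $\kappa^{-3/2}P(N=3)$, so $b_I\asymp1$, and
$$\mathcal E(y_1,y_2)=e^{\eta(y_1+2y_2)}M_{y_1}M_{y_2}M_{-y_1-y_2},\qquad M_y=\frac1{\Lambda_I}\int_Ie^{y\eta t}\lambda(t)\,dt .$$

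Let $f_j$ be the Taylor coefficients of $f-\tilde f$, so that $|f_j|\le C(2x_0)^{-j}$. For $L\ge1$, the remainder after $L$ terms is at most $C(x/x_0)^L$ on $[0,x_0]$. The Taylor polynomial itself obeys the same bound for $x\ge x_0$. Integrating against $x^2e^{-\sigma x^2}$ gives, for $K\le\sigma\le2K$,
$$\Big|\sigma^{3/2}(U_I-\tilde U_I)(\sigma)-\frac12\sum_{j<L}f_j\,\Gamma\Big(\frac{j+3}2\Big)\sigma^{-j/2}\Big|\le CK^{3/2}e^{-Kx_0^2}+(CL/K)^{L/2}.$$
The sum is a polynomial of degree less than $L$ in $\sigma^{-1/2}$. By Chebyshev's extremal inequality, its value at $0$ is at most $12^L$ times its maximum modulus on $[(2K)^{-1/2},K^{-1/2}]$. With (\ref{Ub}), this gives
$$|f_0|\le C\,12^L\big[\varepsilon^{1/3}e^{CK}+K^{3/2}e^{-Kx_0^2}+(CL/K)^{L/2}\big].$$
Take $L=\lfloor\gamma K\rfloor$ with a small constant $\gamma$. Then $|f_0|\le\varepsilon^{1/3}e^{CK}+Ce^{-cK}$. Taking for $K$ a small multiple of $\log n$, we obtain $|f(0)-\tilde f(0)|\le n^{-c}$ for all $|\theta_1|,|\theta_2|\le\log n$.

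\emph{Step 5: the moments.} Setting $\theta_1=\theta_2=0$ in (\ref{f0}) gives $|b_I-\tilde b_I|\le n^{-c}$. Let $K'$ be another small multiple of $\log n$. Since $|\Gamma(\frac12+\ii y)|^2=\pi/\cosh\pi y$, we get
$$|(\mathcal E-\tilde{\mathcal E})(\ii\theta_1,\ii\theta_2)|\le n^{-c}e^{CK'},\qquad|\theta_1|,|\theta_2|\le4K' .$$
The function $\mathcal E-\tilde{\mathcal E}$ is entire and bounded by $e^{CK'}$ for $|y_1|,|y_2|\le4K'$. Apply (\ref{two}) in $\pm y_1$ and then in $\pm y_2$. This gives a bound of the same form for real $y_1,y_2\in[-2K',2K']$. At those points $\mathcal E,\tilde{\mathcal E}\ge e^{-CK'}$. So $|\log\mathcal E-\log\tilde{\mathcal E}|\le n^{-c}$ there, if $K'/\log n$ is small enough. Now
$$e^{2\eta}=\frac{\mathcal E(1,0)}{\mathcal E(-1,0)},\qquad\frac{M_j}{M_1^j}=\prod_{l=1}^{j-1}\frac{e^\eta\,\mathcal E(l+1,0)}{\mathcal E(l,1)} .$$
Hence $\eta$ and $\log(M_j/M_1^j)$, $0\le j\le K'$, differ between the two models by at most $n^{-c}$. In particular, we may replace $\tilde\eta$ by $\eta$ in the definition of $\tilde M_j$, with an error of the same form.

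After this replacement, write $M_1=e^{\eta t^*}$, $\tilde M_1=e^{\eta\tilde t^*}$ and $h=t^*-\tilde t^*$. Then $|M_j-e^{j\eta h}\tilde M_j|\le n^{-c}$. Together with $|\Lambda_I-\tilde\Lambda_I|\le2\varepsilon$, this proves (\ref{mom}). Both intensities lie in $[\lo,\hi]$, so $t^*$ and $\tilde t^*$ lie in $I$ at distance at least $c/m$ from its ends. Thus $|h|\le(1-c)/m$.

\bigskip\noindent\textbf{P3: Proof of Theorem \ref{upper}}

We may assume that $n$ is large.

\textbf{Proof (a):} Let $c_0\le1/30$ be a small constant, fixed below.

Suppose first that $m>n^{c_0}$. Then $r_{n,m}\ge c(n^{-s/(2s+1)}+m^{-s})$, and the zero returns suffice. Join the cells of $(0,1]$ into $M\asymp\min\{m,n^{1/(2s+1)}\}$ intervals of comparable length, with $M$ a multiple of $\lceil s\rceil$. Estimate the integral of $\lambda$ over each interval as in step 4. The mean squared error is at most $C/(nM)$. On each group of $\lceil s\rceil$ consecutive intervals, take the polynomial of degree less than $\lceil s\rceil$ with the estimated integrals. This linear operation reproduces such polynomials, and its output is bounded by $CM$ times the largest input. Comparison with a Taylor polynomial of $\lambda$ bounds the risk by $C(M^{-s}+\sqrt{M/n})\le Cr_{n,m}$.

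Now let $m\le n^{c_0}$, and use the estimator of Section 3. The exceptional event of Lemma \ref{conc} contributes at most $C/n$ to the risk. Outside it, Lemma \ref{stab} applies to $\lambda$ and $\tilde\lambda=\hat\lambda$ on each cell $I$. Put
$$L=\lfloor c_4\log n/\log 2m\rfloor,\qquad\beta=(mL)^{-s}.$$
It is enough to prove that $\int_I(\lambda-\tilde\lambda)^2\le C\beta^2/m$.

The interval $O=I\cap(I+h)$ has length $\asymp1/m$. Let $x(t)$ be the increasing function that is affine in $e^{\eta t}$ and maps the closure of $O$ onto $[-1,1]$. Then $x'\asymp m$ on $I\cup(I+h)$. Let $w$ and $\tilde w$ be the densities of the images under $x$ of $m\lambda(t)1_I\,dt$ and $m\tilde\lambda(t-h)1_{I+h}\,dt$. They are $\asymp1$ on their supports.

Let $P_j$ be the orthonormal Legendre polynomials on $[-1,1]$. Then $P_j(x(t))$ is a polynomial in $e^{\eta t}$ whose coefficients have absolute sum at most $(Cm)^j$. Choose $c_4$ small and then $c_0$ small. In this way $L$ exceeds any prescribed constant, $3L\le c_3\log n$, and (\ref{mom}) gives
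\begin{align}\label{leg}
\Big|\int_{\mathbb R}P_j\,(w-\tilde w)\Big|\le m(Cm)^{3L}n^{-c_3}\le\beta/\sqrt L,\qquad j<3L .
\end{align}
Define
$$d_j=\int_{-1}^1P_j\,(w-\tilde w),\qquad e_j=\int_{|x|>1}|P_j|\,(w+\tilde w).$$
On $[-1,1]$, the difference $w-\tilde w$ has bounded $s$-H\"older norm as a function of $e^{\eta t}$, and this variable ranges over an interval of length $\asymp1/m$. By Jackson's theorem \cite[Chapter 7]{dl}, $w-\tilde w$ is uniformly within $C\beta$ of a polynomial of degree less than $L$. Hence $\sum_{j\ge L}d_j^2\le C\beta^2$.

By (\ref{leg}), $|d_j|\le e_j+\beta/\sqrt L$ for $j<3L$. Outside $[-1,1]$, one of $w,\tilde w$ lives on the left and the other on the right. For odd $j$, the polynomial $P_j$ has opposite signs on the two sides, so there is no cancellation. Thus (\ref{leg}) also gives $e_j\le|d_j|+\beta/\sqrt L$ for odd $j<3L$. For $|x|\ge1$, $|P_j(x)|$ increases with $j$ and is at least $\sqrt j$. Since $[L,3L)$ contains $L$ odd integers,
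$$\sum_{j<L}e_j^2\le Le_L^2\le\sum_{L\le j<3L,\ j\text{ odd}}e_j^2\le C\beta^2 .$$
It follows that $\sum_{j\ge0}d_j^2\le C\beta^2$. Also $e_L\ge c\sqrt L\,m|h|$. These two facts give
$$\int_O\big(\lambda(t)-\tilde\lambda(t-h)\big)^2dt\le C\beta^2/m,\qquad|h|\le C\beta/(mL).$$
The second bound implies $|h|^{\min\{s,1\}}\le C\beta$. So translation by $h$ changes either intensity by at most $C\beta$, and $\int_O(\lambda-\tilde\lambda)^2\le C\beta^2/m$. For large $L$, translation by $h$ maps $I\setminus O$ into $O$. The same bound therefore holds on $I\setminus O$.

\textbf{Proof (b):} Add up the returns in each period, so that $m=1$, and use the estimator with the class $\mathcal S_d$. Extend $\lambda$ and $\tilde\lambda=\hat\lambda$ by zero outside $(0,1]$. On the event of Lemma \ref{conc}, let $\Delta=\lambda-\tilde\lambda(\cdot-h)$. This step function has at most $2d+2$ break points. So there is a product $P(t)=\pm\prod_i(e^{\eta t}-e^{\eta t_i})$ over some of them with $P\Delta\ge0$. By (\ref{mom}), $\int|P\Delta|\le Cn^{-c_3}$. Separating the points within distance $\delta\le1$ of a break point, we get
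$$\int|\Delta|\le C\delta+C\delta^{-2d-2}n^{-c_3}.$$
A suitable $\delta$ makes this at most $Cn^{-c}$. Moreover $\lo|h|\le\int|\Delta|$ and $\int|\tilde\lambda-\tilde\lambda(\cdot-h)|\le C|h|$. Thus $\int|\lambda-\tilde\lambda|\le Cn^{-c}$. The intensities are bounded, so the claim follows.

\bigskip\noindent\textbf{P4: Proof of Lemma \ref{complex}}

Let $N\ge1$ and $\varepsilon_0\le1/2$. Let $V_i^\circ$ and $V_i$ be the variances in (\ref{dens}) at $\mathbf t^\circ$ and at $\mathbf t$, for the same $(x_j)$. Then $|V_i-V_i^\circ|\le\varepsilon_0w_iV_i^\circ$. Here $w_i=0$ for the jumps before $I$ and $w_i=1$ for those in $I$. For later jumps, $w_i\le1$ is the fraction of $V_i^\circ$ due to the jumps in $I$.

The modulus of the $i$-th factor in (\ref{dens}) is $(\cos\arg V_i)^{-1/2}\le e^{\varepsilon_0^2w_i^2}$ times the Gaussian density with variance $V_i^*=|V_i|^2/\re V_i\ge V_i^\circ/2$. So the absolute integral is at most
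\begin{align}\label{star}
\mathbb E\exp\Big(\varepsilon_0^2\sum_iw_i^2\Big),
\end{align}
where now $x_i=\sqrt{V_i^*}\,Z_i$ with independent standard normal $Z_i$.

Number the periods so that $I$ lies in period $0$. Let $N_l$ be the number of jumps in period $l$ that are outside $I$. Let $\zeta_l=1$ if one of them has $|Z_i|\ge1$, and $\zeta_l=0$ otherwise. Let $W_l$ be the sum of $e^{-\eta t_j}x_j^2$ over the jumps up to the end of period $l$, taken at the real times. We have $g\le C$ on $[0,\infty)$ and $g\ge c$ on $[1,\infty)$. So a jump in period $l\ge2$ satisfies $V_i^\circ\ge ce^{\eta t_i}W_{l-2}$, and
$$w_i\le CW_0/W_{l-2},\qquad W_l\ge(1+c_5\zeta_l)W_{l-2}$$
for a constant $c_5>0$. As $W_l$ is non-decreasing, $W_l^2\ge W_lW_{l-1}\ge W_0^2\prod_{j=2}^l(1+c_5\zeta_j)$. Together with $w_i\le1$, this gives
$$\sum_iw_i^2\le N+N_0+C\Sigma_1,\qquad\Sigma_l:=\sum_{j\ge l}N_j\prod_{l\le i<j}(1+c_5\zeta_i)^{-1}.$$

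We claim that $\mathbb Ee^{\gamma\Sigma_l}\le2$ for $l\ge1$ and a small constant $\gamma$. This is clear after the last period. We have $\Sigma_l=N_l+\Sigma_{l+1}/(1+c_5\zeta_l)$, and $\Sigma_{l+1}$ is independent of $(N_l,\zeta_l)$. Backward induction and Jensen's inequality give
$$\mathbb Ee^{\gamma\Sigma_l}\le\mathbb E\big[e^{\gamma N_l}\,2^{1/(1+c_5\zeta_l)}\big].$$
The right side is at most $2$ for small $\gamma$, because $P(\zeta_l=1)\ge c$ and $N_l$ is Poisson with mean at most $\hi$. Hence (\ref{star}) is at most $C2^N$ for small $\varepsilon_0$.

\bigskip\noindent\textbf{P5: Proof of Lemma \ref{cheb}}

Take $P=\prod_ix_i^{n_i}$ with $\sum n_i\le L$, and expand the product. Each term is a multiple of an iterated integral of forms $x^{n_i}dx$ and $x^{n_i}d\Omega$. We must show that it vanishes when the number of forms of the second kind is odd.

Substitute $x=-\cos\varphi$. A form of the first kind is $d\varphi$ times an odd trigonometric polynomial with frequencies at most $n_i+1$ in modulus. A form of the second kind is $d\varphi$ times an even one with frequencies within $n_i+2r$ of $\pm K$.

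Consider the iterated integral from $0$ to $\varphi$ of the first $j$ forms, $\nu$ of which are of the second kind. We claim that it is a trigonometric polynomial of parity $(-1)^\nu$, with all frequencies within $\sum_{i\le j}(n_i+2r)$ of the set $(\nu+2\mathbb Z)K$. This is true for $j=0$. In the induction step, the new integrand has frequencies as claimed and has parity $-(-1)^\nu$.

If $\nu$ is even, the integrand is odd. Its primitive is an even trigonometric polynomial, and the constant of integration has the permitted frequency $0$. If $\nu$ is odd, the integrand is even. It has no constant term, since $\sum_i(n_i+2r)\le(2r+1)L<K$. Its integral from $0$ is then an odd trigonometric polynomial with the same frequencies. This proves the claim. An odd trigonometric polynomial vanishes at $\varphi=\pi$, and the lemma follows.

\bigskip\noindent\textbf{P6: Proof of Theorem \ref{lower}}

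The risk $\mathcal R_{n,m}$ does not increase with $n$, so we may assume that $n$ is large. We first treat the process started at rest.

The data are a function of the arrival times and of the $Z_i$, whose law is free of $\lambda$. The Kullback--Leibler divergence between two laws of the arrivals is at most $n\|\lambda-\tilde\lambda\|_2^2/\lo$. Assouad's lemma \cite[Chapter 2]{tsy}, with bumps of width $n^{-1/(2s+1)}$, gives the classical bound $\mathcal R_{n,m}\ge cn^{-s/(2s+1)}$. This settles both parts for $m>n$. Let $m\le n$.

Put $\lambda_*=(\lo+\hi)/2$ and $r=\lceil s\rceil+2$. In each part we take $\lambda^\pm=\lambda_*\pm\delta\omega_K$, where $\delta=c(mK)^{-s}$ and $\omega_K$ has the same shape on every cell. For $j\le\lceil s\rceil$, the $j$-th derivative of $\omega_K$ will be bounded by $C(mK)^j$ and will vanish at the ends of the cells. For large $K$ we will also have $\|\omega_K\|_2\ge c$. Both properties follow directly from the formulas below. They imply that $\lambda^\pm\in\mathcal H_s$ and $\|\lambda^+-\lambda^-\|_2\ge c(mK)^{-s}$.

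By Le Cam's two-point bound \cite[Chapter 2]{tsy}, $\mathcal R_{n,m}\ge c(mK)^{-s}$ once the two laws of the data are within $1/2$ in total variation. We pass from $\lambda^+$ to $\lambda^-$ one cell at a time. It suffices to show that each of these $nm$ changes moves (\ref{expand}) by at most $1/(2nm)$. We use the fact that an integral of analytic functions is analytic when the absolute integrals are locally bounded.

\textbf{Proof (a):} Write the points of the cell as $t=t_I+u/m$, where $t_I$ is its left end, $u=1/(1+e^{-x})$ and $x\in\mathbb R$. Put $\omega_K=(u(1-u))^r\cos Kx$. The shift $x\mapsto x+\ii y$ sends $u$ to
$$u_y=\frac{e^{\ii y}u}{1+(e^{\ii y}-1)u}.$$
This map fixes $0$ and $1$, and $u_y-u'_y=(u-u')(1+O(y))$ uniformly in $u,u'\in[0,1]$. So if all jumps in the cell are shifted by the same small $\ii y$, each lag $\ell$ between two jumps changes by at most $C|y|\min\{\ell,1\}$.

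The kernel is positive on $(0,\infty)$, has at most a zero of finite order at $0$, and is dominated by $\kappa e^{\eta t}$ at infinity. Therefore
$$|k(\ell+z)-k(\ell)|\le\frac{C|z|\,k(\ell)}{\min\{\ell,1\}},\qquad z\in\mathbb C,\ |z|\le\min\{\ell,1\}.$$
Thus Lemma \ref{complex} applies for $|y|\le2y_0$, where $y_0$ is a small constant.

In the $N$-th integral of (\ref{expand}), pass to the variables $x_1<\dots<x_N$, expand the product, and write the cosines as exponentials. Only terms with an odd number of cosines differ between $\lambda^+$ and $\lambda^-$. Each of them contains a factor $\exp(\ii K\sum_i\epsilon_ix_i)$ with $\epsilon_i\in\{0,\pm1\}$ and $\sum_i\epsilon_i\ne0$.

In such a term, replace every $x_i$ in the integrand by $x_i+z$. Since $du/dx=u(1-u)$ and $|u_y(1-u_y)|\le2u(1-u)$, the integral is analytic in $|\operatorname{Im}z|<2y_0$. It is constant for real $z$, because the domain is invariant under a common shift. So it is constant. Choosing $z=\pm\ii y_0$ with the sign of $\sum_i\epsilon_i$ bounds it by $C^{N+1}e^{-Ky_0}/N!$. There are at most $3^N$ terms. The same argument shows that $\Lambda_I$ changes by $O(e^{-Ky_0})$. Hence (\ref{expand}) changes by at most $Ce^{-Ky_0}$. A large multiple $K$ of $\log n$ gives (a).

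\textbf{Proof (b):} Finer sampling cannot increase the minimax risk. So we may replace $m$ by $m_0m$ for a large constant $m_0$, which changes $r_{n,m}$ by a bounded factor. Thus $m_0\le m\le m_0n$.

Write the points of the cell as $t=t_I+x/(2m)$, where $t_I$ is now its centre. Put $\omega_K=\Omega'(x)$, with $\Omega$ from Lemma \ref{cheb} and $K=(2r+1)L+1$. Then $\Lambda_I$ is the same for $\lambda^+$ and $\lambda^-$.

As $k(0)>0$, we have $|k(\ell+z)-k(\ell)|\le C|z|k(\ell)$ for $\ell\ge0$ and $|z|\le1$. Apply Lemma \ref{complex} with $\mathbf t^\circ=(t_I,\dots,t_I)$. It shows that $\Psi_N$ is analytic and bounded by $C2^N$ on a polydisc around $\mathbf t^\circ$ whose radius $\varrho_0$ is a constant. Cauchy's inequality along complex lines through $\mathbf t^\circ$ then shows that, on $I^N$, $\Psi_N$ is within $C2^N(2m\varrho_0)^{-L}$ of its Taylor polynomial of total degree $L$.

For $N\le L$, this polynomial contributes equally under $\lambda^+$ and $\lambda^-$, by Lemma \ref{cheb}. The probability of more than $L$ jumps in $I$ is at most $(\hi/m)^{L}$. So (\ref{expand}) changes by at most
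$$C(2m\varrho_0)^{-L}+(\hi/m)^L\le Cm^{-L/2}.$$
This is below $1/(2nm)$ when $L$ is a large multiple of $\log n/\log m$, rounded up. Then $K\asymp\log n/\log m$, which gives (b).

\textbf{The stationary version.} Choose $\gamma>0$ with $\hi\int_0^\infty e^{\gamma t}k(t)\,dt<1$. Let $V'$ be the volatility started at rest at time $-n$ with the same driving process, and put $V'=0$ before that time. Iterating (\ref{volt}) writes $V_t$ as a sum over chains of jumps, and $V_t-V'_t$ consists of the chains that begin before $-n$. For $t\ge-n$, this gives
$$0\le\mathbb E(V_t-V'_t)\le\alpha_0\sum_{j\ge1}\hi^{\,j}\int_{t+n}^\infty k^{*j}(u)\,du\le Ce^{-\gamma(t+n)}.$$
The final bound also holds for $t<-n$, because $\mathbb EV_t\le C$. So for $t>0$, the contributions of the jumps before time $0$ to $V_t$ and $V_t'$ differ in mean by at most $Ce^{-\gamma(t+n)}$.

By (\ref{tv}) and $V\ge\alpha_0$, the two laws of the data are within $Ce^{-\gamma n}$ in total variation, uniformly in $\lambda$. Estimators may be truncated to $[\lo,\hi]$, so the loss is bounded. The stationary minimax risk is therefore at least the risk for $2n$ periods started at rest, minus $Ce^{-\gamma n}$. Both bounds follow.

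\end{document}
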